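\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tK}{\widetilde K}
\numberwithin{equation}{section}

\title{The Cost of Fourier Integral Operators\\ with Spatially Rough Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete Fourier integral operator on an $N$ by $N$ grid can be applied in $O(N^2\log N)$ operations when its phase $\Phi(x,\xi)$ is smooth in both variables. The earlier wedge algorithm of Cand\`es, Demanet and Ying takes $O(N^{5/2}\log N)$ operations but asks for much less: three derivatives in $\xi$, and no regularity in $x$. We determine what this generality costs. For small accuracies $\eps\ge 1/N$, every such operator can be applied in $N^2(N/\eps)^{1/3}$ operations, and in the worst case no linear algorithm does better. Both statements hold up to logarithmic factors. At fixed accuracy the exponent is therefore $7/3$.

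We then ask how regularity lowers the cost. If the phase and its first two $\xi$-derivatives are H\"older of order $s$ in $x$, we obtain, at fixed accuracy, the exponent $7/3$ for $s\le 2/3$ and $2+(2-2s)/(4-3s)$ for $2/3\le s\le1$. These exponents are optimal among \emph{componentwise stable} linear algorithms of any depth, even for phases that are smooth in $\xi$. The proof turns a Fourier restriction inequality into a lower bound on the number of operations. We obtain the corresponding exponents in every dimension.
\end{abstract}

\section{Introduction}

The subject of this paper is the number of arithmetic operations needed to evaluate
\begin{equation}\label{eq:fio}
(Lf)(x)=\sum_{\xi\in\Omega}K(x,\xi)\hat f(\xi),\qquad K(x,\xi)=e(\Phi(x,\xi)),\qquad x\in X.
\end{equation}
Here $e(t)=\exp(2\pi i t)$, the grids are $X=N^{-1}\Z^d\cap[0,1)^d$ and $\Omega=\Z^d\cap[-N/2,N/2)^d$ with $d\ge2$, and the real phase $\Phi$ is positively homogeneous of degree one in $\xi$. Up to normalization, this is the discrete Fourier integral operator (FIO) of Cand\`es, Demanet and Ying \cite{CDY07}, with unit amplitude.

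\subsection{Rough phases}

In the plane, the algorithm of \cite{CDY07} cuts $\Omega$ into $\sqrt N$ wedges, linearizes the phase on each, and costs $O(N^{5/2}\log N)$. The butterfly algorithm \cite{CDY09} later reached $O(N^2\log N)$. The two methods do not solve the same problem, however. The butterfly needs neighboring points $x$ to have similar phases. Theorem 1 of \cite{CDY07} assumes that $\Phi$ is $C^3$ in $\xi$ and \emph{merely measurable in $x$}, so the $N^2$ rows of $K$ may be unrelated to one another.

A basic example is
\begin{equation}\label{eq:circle}
\Phi(x,\xi)=y(x)\cdot\xi+r(x)|\xi|
\end{equation}
with arbitrary bounded $y$ and $r$. Then \eqref{eq:fio} samples a solution of the wave equation at $N^2$ scattered points of space-time. The same phase arises in integrating an image along $N^2$ unrelated circles.

What is the true cost of an FIO under the hypotheses of \cite{CDY07}? And how much regularity in $x$ does it take to bring that cost down to $N^2$?

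To state the answers, put
\[
n=d-1,\qquad q=\frac{d(d-1)}2,\qquad k=2+\frac2d .
\]
Fix $A>0$. The class $\cP_0$ consists of the phases $\Phi=x\cdot\xi+\Psi(x,\xi)$, measurable in $x\in[0,1]^d$, with
\[
\|\Psi(x,\cdot)\|_{C^k(S^{d-1})}\le A\quad\text{for all }x .
\]
For $d=2$ we have $k=3$, which is the class of \cite{CDY07}. For $d\ge3$, $C^k$ is a H\"older space containing $C^3$. For $0<s\le1$, the class $\cP_s$ consists of the members of $\cP_0$ that also obey
\[
\|\Psi(x,\cdot)-\Psi(x',\cdot)\|_{C^2(S^{d-1})}\le A\,|x-x'|_\infty^s .
\]
Throughout, $N=2^J\ge N_0$. The positive constants $c,C,\eps_0,N_0$, and those implied by $O(\cdot)$ and $\lesssim$, depend only on $d$, $s$ and $A$.

\subsection{Model of computation}

A \emph{linear algorithm of size $G$} starts from the inputs $\hat f(\xi)$ and performs $G$ steps. Each step forms a linear combination of two quantities already available. Identifying each quantity with its coefficient vector in $\C^\Omega$, we write step $h$ as
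\[
v_h=w_{h1}v_{h_1}+w_{h2}v_{h_2}.
\]
One quantity is designated as the output for each $x\in X$, so the algorithm applies some matrix $\tK$. The wiring and the complex coefficients $w_{hi}$ may depend on $\Phi$ in any way.

The \emph{entrywise error} is $\max|K-\tK|$. The \emph{rms error} is $N^{-d}\|K-\tK\|_F$. It is the smaller of the two, and it measures the relative error on white noise, the test input of \cite{CDY07}. Our upper bounds control the entrywise error, and our lower bounds assume only a small rms error.

Let $b_h(x)$ be the change in output $x$ when $1$ is added to the result of step $h$. The \emph{sensitivity} of the algorithm is
\begin{equation}\label{eq:sens}
\max_{x,\xi}\sum_{h=1}^G|b_h(x)|\,m_h(\xi),\qquad
m_h(\xi)=|w_{h1}v_{h_1}(\xi)|+|w_{h2}v_{h_2}(\xi)| .
\end{equation}
The sum equals $\sum_w|w\,\partial\tK(x,\xi)/\partial w|$, taken over all coefficients. Rounding errors act as small relative changes of the coefficients, and \eqref{eq:sens} is the factor by which they can be amplified, to first order, in an entry of $\tK$. Pairwise direct summation and the radix-two FFT have sensitivity $O(\log N)$. We call a family of algorithms \emph{componentwise stable} if its sensitivity is $N^{o(1)}$.

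\subsection{Curvature within angular wedges}

Take $d=2$ and a wedge of aperture $\theta$ between $N^{-1/2}$ and $N^{-1/3}$. On this wedge a $C^3$ phase is determined, to within $O(1)$, by its value, slope and curvature in the central direction. These take about $N$, $N\theta$ and $N\theta^2$ distinguishable values. Hence the $N^2$ rows of $K$ contain only about $(N\theta)^3$ different patterns on the wedge, however rough $\Phi$ is in $x$. The rows can share work until $\theta=N^{-1/3}$, when only $N^{1/3}$ wedges remain. Our first theorem says that this count gives the right answer.

Define
\begin{equation}\label{eq:tau}
\kappa(s)=\min\Big\{\frac ds-d,\;q\Big\},\qquad
\tau(s)=\frac{n\,\kappa(s)}{n+2\kappa(s)},
\end{equation}
with $\kappa(0)=q$. Thus $\tau(s)=\tau(0)=n/k$ for $s\le2/(d+1)$, and $\tau(1)=0$. In the plane,
\[
\tau(s)=\frac13\quad(0\le s\le\tfrac23),\qquad
\tau(s)=\frac{2-2s}{4-3s}\quad(\tfrac23\le s\le1).
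\]

\begin{theorem}\label{thm:meas}
Let $1/N\le\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] For every $\Phi\in\cP_0$ there is a linear algorithm with entrywise error at most $\eps$ and size $O(N^d(N/\eps)^{\tau(0)}\log^CN)$.
\item[(b)] For some $\Phi\in\cP_0$, every linear algorithm with rms error at most $\eps$ has size at least $c\,N^d(N/\eps)^{\tau(0)}/\log N$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $0\le s\le1$ and $0<\eps\le1/2$. For every $\Phi\in\cP_s$ there is a linear algorithm with entrywise error at most $\eps$, sensitivity $O(\log N)$, and size $O(N^{d+\tau(s)}(\eps^{-1}\log N)^C)$.
\end{theorem}

Theorem \ref{thm:meas}(b) assumes no stability, but it exploits the limited smoothness in $\xi$. The last theorem shows that more smoothness in $\xi$ does not help a stable algorithm.

\begin{theorem}\label{thm:lower}
There is a map $\gamma:\R^d\to\R^{d+q}$, positively homogeneous of degree one and smooth away from $0$, with the following property. For $0\le s\le1$ and each $N\ge N_0$, there is a phase $\Phi(x,\xi)=p(x)\cdot\gamma(\xi)$ in $\cP_s$, with $|p|\le C$, such that for all $\Gamma\ge1$ every linear algorithm with rms error at most $\eps_0$ and sensitivity at most $\Gamma$ has size
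\begin{equation}\label{eq:lower}
G\ge\frac{c\,N^{d+\tau(s)}}{\Gamma^5\log^CN}.
\end{equation}
For $d=2$ one may take $\gamma(\xi)=(\xi,|\xi|)$, so that $\Phi$ has the form \eqref{eq:circle}.
\end{theorem}

\subsection{Outline of the proofs}

For Theorem \ref{thm:meas}(a) we keep the quadratic part of the phase on each wedge, and treat the curvature as extra coordinates of a nonuniform FFT. For Theorem \ref{thm:upper} we merge thin wedges into wider ones, storing one partial sum per distinguishable pattern. Theorem \ref{thm:meas}(b) is a counting argument.

Counting cannot prove Theorem \ref{thm:lower}, because its phases have only $O(N^d)$ parameters. There are two steps instead.
\begin{enumerate}
\item Delete the $\Lambda$ largest entries of every intermediate vector $v_h$. The truncated vectors no longer obey the steps of the algorithm, and the defect at each step is both sparse and flat. This writes most of $\tK$ as a sum of $G$ rank-one matrices, each supported on $O(\Lambda)$ frequencies.
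\item For a suitable random phase and $\Lambda\approx N^{d-\tau}$, a restriction inequality shows that no such defect correlates strongly with more than a few rows. Each step then accounts for about $\Lambda$ of the $N^{2d}$ entries of $K$.
\end{enumerate}

\subsection{Significance}

At fixed accuracy, Theorem \ref{thm:meas} lowers the exponent of the wedge method from $5/2$ to $7/3$ in the plane, and from $4$ to $15/4$ in three dimensions. It also locates the regime in which the wedge method is optimal. With $\sqrt N$ wedges, \cite[Theorem 1]{CDY07} covers accuracies down to $\eps\asymp N^{-1/2}$, and at that accuracy $N^2(N/\eps)^{1/3}\asymp N^{5/2}$.

Theorems \ref{thm:upper} and \ref{thm:lower} show that, for stable algorithms, regularity in $x$ is a real requirement for near-linear cost. Lipschitz dependence suffices, and every $s<1$ costs a power of $N$. H\"older regularity of order $2/(d+1)$ or less does not improve the exponent at all.

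\subsection{Related work}

The near-linear methods for FIOs, whether butterflies \cite{CDY09,LYY} or sparse curvelet representations \cite{CD}, assume smoothness in $x$. For $\cP_0$ we know of no earlier bound better than that of \cite{CDY07}, and of no superlinear lower bound.

Our algorithms are assembled from familiar parts. Nonuniform FFTs go back to Dutt and Rokhlin \cite{DR}, and Yang \cite{Yang} evaluates low-rank phases by lifting them to a nonuniform FFT in a higher dimension. Lifting \eqref{eq:circle} as a whole would cost $N^3$. The merging scheme is a rank-one butterfly \cite{MB,Ying}, close to fast factorized backprojection \cite{UHS}. Our contribution on this side is the choice of cells and the count of patterns.

Counting sign patterns is due to Warren \cite{Warren}. The model for Theorem \ref{thm:lower} is Nechiporuk's bound for monotone circuits, which applies to matrices with no large all-ones block (see \cite{JS}). Chazelle \cite{Chazelle} proved geometric bounds of that kind for range searching. Those arguments forbid cancellation, whereas ours allows cancellation, complex coefficients and approximation. Miller \cite{Miller} derived lower bounds from componentwise stability for matrix multiplication. Morgenstern's determinant method \cite{Morg} handles cancellation with bounded coefficients, but for our matrices it cannot give more than $N^d\log N$.

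Lemma \ref{lem:restr} is a discrete restriction inequality of a classical type \cite{Str,Christ}, and we claim no novelty for it. Lemma \ref{lem:net} is Maurey's empirical method, as used for instance in \cite{RV}.

\subsection{Contents}

Section \ref{sec:est} collects the analytical estimates. Section \ref{sec:alg} gives the algorithms and Section \ref{sec:low} the lower bounds. Section \ref{sec:disc} discusses the limits of the results. The Appendix treats circles centered at the grid points.

\section{Analytical Estimates}\label{sec:est}

We write $\kappa=\kappa(s)$ and $\tau=\tau(s)$. From \eqref{eq:tau},
\begin{equation}\label{eq:id}
0\le\kappa\le q,\qquad \tau<n/2,\qquad \kappa\,(1-2\tau/n)=\tau .
\end{equation}

\subsection{Background}

The frequency $\xi=0$ adds $\hat f(0)$ to every output, and we set it aside. Split the other frequencies into $2d$ sectors, according to the index and sign of a coordinate of largest modulus. By symmetry it is enough to treat the sector where
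\[
\xi=\rho\,(u,1),\qquad \rho\in\{1,\dots,N/2\},\qquad u\in[-1,1]^n .
\]
There $\Phi(x,\xi)=\rho\,\varphi_x(u)$. The functions $\varphi_x$ are bounded in $C^k([-1,1]^n)$, and for $s>0$ they obey $\|\varphi_x-\varphi_{x'}\|_{C^2}\lesssim|x-x'|_\infty^s$.

A \emph{cell of type $(R,\theta)$} is a nonempty set consisting of the frequencies of the sector with $\rho$ in a given dyadic subinterval of $(0,N]$ of length $R$, and $u$ in a given dyadic subcube $U$ of $[-1,1]^n$ of side $\theta$. The center of $U$ is denoted by $u_0$. The types
\[
(N,2),\ (N,1),\ \dots,\ (N,1/N),\ (N/2,1/N),\ \dots,\ (1,1/N)
\]
form the $2J+2$ levels of a tree. The root is the whole sector, and a cell has at most $2^n$ children. Each leaf is a single frequency, since $u\in\rho^{-1}\Z^n$. There are $O(\theta^{-n}N/R)$ cells of type $(R,\theta)$.

\subsection{Counting the patterns on a cell}

\begin{lemma}\label{lem:label}
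Let $\Phi\in\cP_s$ and $N^{-1/2}\le\beta\le1$. For each cell $B$ one can label the points of $X$ in such a way that:
\begin{enumerate}
\item[(i)] if $x$ and $x'$ have the same label, then $\Phi(x,\cdot)-\Phi(x',\cdot)$ varies by $O(\beta)$ over $B$;
\item[(ii)] the number of labels, summed over the cells of any one level, is $O(\beta^{-d-q}N^{d+\tau})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta_*=\beta N^{-\tau/n}$, so that $\theta_*\ge1/N$. If $\theta>\theta_*$, label each point by itself. Such a level has $R=N$, hence $O(\beta^{-n}N^\tau)$ cells, and both claims hold.

Now let $\theta\le\theta_*$. With $\psi=\varphi_x-\varphi_{x'}$, Taylor's formula bounds the variation of $\rho\psi(u)$ over $B$ by a constant times
\begin{equation}\label{eq:osc}
R\,|\psi(u_0)|+N\theta\,|\nabla\psi(u_0)|+N\theta^2\sup_U|\nabla^2\psi| .
\end{equation}
The label has three parts. The first is $\varphi_x(u_0)$ rounded to a multiple of $\beta/R$. The second is $\nabla\varphi_x(u_0)$ rounded to multiples of $\beta/(N\theta)$. These control the first two terms of \eqref{eq:osc}. To define the third part, put $\mu=\max(1,N\theta^2)$.

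If $s\le2/(d+1)$, the third part is $\nabla^2\varphi_x(u_0)$ rounded to multiples of $\beta/\mu$. The last term of \eqref{eq:osc} is then $O(\beta+N\theta^k)$. This is $O(\beta)$, because $\tau/n=1/k$ in this case. The Hessian has $q=\kappa$ independent entries, so the number of labels is
\[
\lesssim (R/\beta)\,(N\theta/\beta)^n(\mu/\beta)^q=\beta^{-d-q}\mu^\kappa R\,(N\theta)^n .
\]

If $s>2/(d+1)$, the third part is the cube containing $x$ in a grid of side $(\beta/\mu)^{1/s}$. Within one cube $\|\psi\|_{C^2}\lesssim\beta/\mu$, so the last term of \eqref{eq:osc} is again $O(\beta)$. At every level we have $R/\mu\ge1/4$ and $N\theta/\mu\ge1/2$. Hence, within one cube, the first two parts take $O((R/\mu)(N\theta/\mu)^n)$ values. Since $d/s=d+\kappa$, the number of labels is
\[
\lesssim(\mu/\beta)^{d/s}\mu^{-d}R\,(N\theta)^n\le\beta^{-d-q}\mu^\kappa R\,(N\theta)^n .
\]

In both cases, multiplying by the number of cells gives $O(\beta^{-d-q}\mu^\kappa N^d)$. Finally $\mu\le N^{1-2\tau/n}$, so $\mu^\kappa\le N^\tau$ by \eqref{eq:id}.
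\end{proof}

\subsection{Large values of exponential sums}\label{sec:large}

The remaining estimates serve Theorem \ref{thm:lower}. Write $\xi=(\zeta,\rho)\in\R^n\times\R$, and identify a symmetric $n\times n$ matrix with the vector in $\R^q$ of its entries on and above the diagonal. Let
\begin{equation}\label{eq:gamma}
\gamma(\xi)=\big(\xi,\ \chi(\xi)\,\zeta\zeta^T/\rho\big)\in\R^{d+q},
\end{equation}
where $\chi$ is smooth away from $0$, homogeneous of degree zero, equal to $1$ for $|\zeta|_\infty\le\rho$, and zero unless $|\zeta|_\infty\le2\rho$. When $d=2$ we also allow $\gamma(\xi)=(\xi,|\xi|)$. Put
\[
\Omega'=\{(\zeta,\rho)\in\Omega:\ |\zeta|_\infty\le N/4\le\rho\},
\]
so that $|\Omega'|\gtrsim N^d$. For $z\in\C^{\Omega'}$ and $(y,t)\in\R^d\times\R^q$, define
\[
F_z(y,t)=\sum_{\xi\in\Omega'}z(\xi)\,e\big((y,t)\cdot\gamma(\xi)\big).
\]
This function is $\Z^d$-periodic in $y$.

\begin{lemma}\label{lem:restr}
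We have $\displaystyle\int_{[0,1]^{d+q}}|F_z|^{2d+2}\lesssim N^{d+q}\,\|z\|_2^{2d+2}$.
\end{lemma}

\begin{proof}
For $d=2$ and $\gamma=(\xi,|\xi|)$, this follows from Strichartz's inequality $\|e^{it\sqrt{-\Delta}}f\|_{L^6_{y,t}}\lesssim\|f\|_{H^{1/2}}$ \cite{Str}. For bounded times it passes from $\R^2$ to the torus by finite speed of propagation.

For \eqref{eq:gamma}, write $y=(y',y_d)$ and $F_z=\sum_\rho e(y_d\rho)H_\rho(y',t)$. Fix $\rho$. The power $H_\rho^{d+1}$ is an exponential sum indexed by tuples $(\zeta_0,\dots,\zeta_d)$. Its coefficients are $\prod_iz(\zeta_i,\rho)$ and its frequencies are
\[
\Big(\sum_i\zeta_i,\ \rho^{-1}\sum_i\zeta_i\zeta_i^T\Big)\in\R^{n+q}.
\]
We claim that $O(N^q)$ tuples have their frequency in any given unit cube. Moving each $\zeta_i$ within a unit cube moves the frequency by $O(1)$. So the number of tuples is at most the volume of the set of real tuples for which $\sum\zeta_i$ lies in a cube of side $O(1)$ and $\sum\zeta_i\zeta_i^T$ lies in a cube of side $O(N)$.

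An orthogonal change of variables in the index $i$ replaces the tuple by $w=(d+1)^{-1/2}\sum\zeta_i$ and an $n\times d$ matrix $W$, with $\sum\zeta_i\zeta_i^T=ww^T+WW^T$. By the Wishart formula \cite[Theorem 2.1.14]{Muir}, the image of Lebesgue measure under $W\mapsto M=WW^T$ has density $C(\det M)^{(d-n-1)/2}$ on the positive definite matrices. Since $d=n+1$, this density is constant. Thus for each $w$ the admissible $W$ have volume $O(N^q)$. As $w$ ranges over a set of bounded volume, the claim follows.

Majorize the indicator of $[0,1]^{n+q}$ by a nonnegative integrable function with compactly supported Fourier transform. Only frequencies at distance $O(1)$ then interact, and the claim together with Schur's test gives
\[
\|H_\rho\|_{2d+2}^{2d+2}=\|H_\rho^{d+1}\|_2^2\lesssim N^q\,\|z(\cdot,\rho)\|_2^{2d+2}.
\]
Let $V=\sum_\rho|H_\rho|^2$. Then $|F_z|^2\le NV$ and $\int_0^1|F_z|^2dy_d=V$, so $\int_0^1|F_z|^{2d+2}dy_d\le N^dV^{d+1}$. The triangle inequality gives $\|V\|_{d+1}\lesssim N^{q/(d+1)}\|z\|_2^2$, which completes the proof.
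\end{proof}

Call a vector \emph{$\Lambda$-flat} if it has at most $3\Lambda$ nonzero entries, all of modulus at most one. For $0<\delta\le1$, put
\[
S_z=\{(y,t)\in\R^d\times[0,1]^q:\ |F_z(y,t)|>\delta\Lambda/2\}.
\]

\begin{lemma}\label{lem:dens}
Let $z$ be $\Lambda$-flat, with $\delta^2\Lambda\ge N^{d-\tau}$. Then $S_z$ occupies a fraction $O(N^{-d}r^{-d-\kappa})$ of any axis-parallel cube of side $r\le1$ in $\R^{d+q}$.
\end{lemma}

\begin{proof}
We bound the volume of the intersection in two ways, using $\|z\|_2^2\le3\Lambda$. Parseval's identity in $y$, for each $t$, gives the bound
\[
12\,r^q(\delta^2\Lambda)^{-1}\lesssim N^{\tau-d}r^q .
\]
Lemma \ref{lem:restr} gives the bound
\[
CN^{d+q}(\delta^2\Lambda)^{-d-1}\lesssim N^{\tau-d}N^{d\tau-q}=N^{\tau-d}\eta^q,\qquad \eta=N^{2\tau/n-1}.
\]
By \eqref{eq:id}, $\min(r,\eta)^q\le r^{q-\kappa}\eta^\kappa=r^{q-\kappa}N^{-\tau}$. It remains to divide by $r^{d+q}$.
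\end{proof}

\begin{lemma}\label{lem:net}
Let $\delta\ge N^{-d}$. There is a family $\cZ$ of $\Lambda$-flat vectors, with $\log|\cZ|\lesssim\delta^{-2}\log^2N$, such that for every $\Lambda$-flat $z$ some $z'\in\cZ$ obeys $|F_z-F_{z'}|\le\delta\Lambda/2$ on $\R^d\times[0,1]^q$.
\end{lemma}

\begin{proof}
The function $F_z/(6\Lambda)$ is a convex combination of the $4|\Omega'|$ functions $i^le((y,t)\cdot\gamma(\xi))$, $0\le l\le3$. Draw $m=\lceil C\delta^{-2}\log N\rceil$ independent samples from this combination, and average them. Apply Hoeffding's inequality at each point of a grid of mesh $c\delta/N$ in $[0,1]^{d+q}$. All the functions involved have Lipschitz constant $O(N)$, so with positive probability the average is uniformly within $\delta/24$ of $F_z/(6\Lambda)$.

Assign one such average to each $z$. There are at most $(4|\Omega'|)^m$ possible averages. Let $\cZ$ contain one vector for each average that has been assigned.
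\end{proof}

\section{Algorithms}\label{sec:alg}

\subsection{Measurable phases: proof of Theorem \ref{thm:meas}(a)}

Cut each sector into $O(\theta^{-n})$ wedges $\{u\in U\}$, where $U$ is a dyadic cube of side $\theta$ and $\theta$ is within a factor two of $c(\eps/N)^{1/k}$. On one wedge,
\[
\Phi(x,\xi)=\sum_{|\alpha|\le2}c_\alpha(x)\,\omega_\alpha(\xi)+O(N\theta^k),\qquad
c_\alpha=\frac{\partial^\alpha\varphi_x(u_0)}{\alpha!},\quad \omega_\alpha=\rho\,(u-u_0)^\alpha .
\]
For small $c$, dropping the remainder changes $K$ by at most $\eps/2$. There are $d+q$ multi-indices, and $|c_\alpha|\lesssim1$, $|\omega_\alpha|\le N\theta^{|\alpha|}$. Let $M_\alpha$ be the least power of two above $1+N\theta^{|\alpha|}$. Since $\theta\le N^{-1/k}$ and $n+2q=kq$,
\begin{equation}\label{eq:grid}
\prod_\alpha M_\alpha\lesssim N^{1+n(1-1/k)+q(1-2/k)}=N^d .
\end{equation}
So the transform has $d+q$ dimensions, but its grid is no larger than the original one.

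The rest is a standard nonuniform FFT. Write $c_\alpha=(l_\alpha+\lambda_\alpha)/M_\alpha$ and $\omega_\alpha=j_\alpha+\nu_\alpha$, with integers $l_\alpha,j_\alpha$ and $|\lambda_\alpha|,|\nu_\alpha|\le1/2$. Then
\[
c_\alpha\omega_\alpha=\frac{l_\alpha j_\alpha}{M_\alpha}+\lambda_\alpha\frac{j_\alpha}{M_\alpha}+c_\alpha\nu_\alpha .
\]
Each of the last two terms is a bounded function of $x$ times a bounded function of $\xi$. Replace their exponentials by Taylor polynomials of degree $O(\log N)$. Since $\eps\ge1/N$, the kernel on the wedge is then within $\eps$ of a sum of $O(\log^{2(d+q)}N)$ kernels of the form
\[
a_1(x)\,a_2(\xi)\,e\Big(\sum_\alpha l_\alpha(x)j_\alpha(\xi)/M_\alpha\Big).
\]
Each of these is applied in three steps.
\begin{enumerate}
\item Accumulate $a_2(\xi)\hat f(\xi)$ at position $(j_\alpha(\xi)\bmod M_\alpha)_\alpha$ of an array.
\item Take the FFT of the array.
\item For each $x$, read position $(l_\alpha(x)\bmod M_\alpha)_\alpha$ and multiply by $a_1(x)$.
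\end{enumerate}
By \eqref{eq:grid} this costs $O(N^d\log N)$. There are $O((N/\eps)^{n/k})$ wedges, and $n/k=\tau(0)$. \qed

\subsection{H\"older phases: proof of Theorem \ref{thm:upper}}

Put $\beta=c\eps/J$. If $\beta<N^{-1/2}$, pairwise direct summation has size $O(N^{2d})=O(N^d\beta^{-2d})$, and we are done. Otherwise we use the labels of Lemma \ref{lem:label}.

\emph{Preprocessing step.} Choose a frequency $\xi_B$ in each cell $B$. Going down the tree, define sets $X_B\subset X$ as follows. At the root, $X_B=X$. If $B'$ is a child of $B$, sort $X_B$ by the labels of $B'$, and let $X_{B'}$ contain one representative of each label that occurs. Write $\pi_{B'}x$ for the representative of $x\in X_B$.

\emph{Evaluation step.} Going up the tree, compute a number $g_B(x)$ for each $x\in X_B$. At a leaf, $g_B(x)=K(x,\xi_B)\hat f(\xi_B)$. At any other cell,
\[
g_B(x)=\sum_{B'\text{ child of }B}e\big(\Phi(x,\xi_{B'})-\Phi(\pi_{B'}x,\xi_{B'})\big)\,g_{B'}(\pi_{B'}x).
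\]
The output at $x$ is $\hat f(0)$ plus the values at the $2d$ roots.

By Lemma \ref{lem:label}(i) and induction, if $B$ has height $\ell$ and $\xi\in B$, the coefficient of $\hat f(\xi)$ in $g_B(x)$ is $e(\Phi(x,\xi)+O(\ell\beta))$. The entrywise error is therefore $O(J\beta)\le\eps$. By Lemma \ref{lem:label}(ii), the size is $O(\sum_B|X_B|)=O(J\beta^{-d-q}N^{d+\tau})$.

Exactly one path leads from input $\xi$ to output $x$. It has $O(J)$ steps, and its coefficients have modulus one. Each of these steps contributes $1$ to the sum in \eqref{eq:sens}, and all other steps contribute $0$. The sensitivity is thus $O(\log N)$. \qed

\subsection{Setup, amplitudes and the adjoint}

Suppose that $\Phi$ and its first two $\xi$-derivatives can be evaluated at unit cost. Then either algorithm can be set up within its stated bound, since the setup consists of evaluating, rounding and sorting.

Let $a(x,\xi)$ be an amplitude that is a symbol of order zero in $\xi$, uniformly in $x$. Expand each of its smooth dyadic pieces in a Fourier series in $\xi$. For any $\nu>0$, this separates $a$ to accuracy $\eps$ with $O_{a,\nu}(\eps^{-\nu}\log N)$ terms, and each term takes one application of \eqref{eq:fio}. The adjoint is applied by reversing the edges of the algorithm, at the same cost up to a constant factor.

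\section{Lower Bounds}\label{sec:low}

\subsection{Arbitrary linear algorithms: proof of Theorem \ref{thm:meas}(b)}

We use the following form of Warren's theorem \cite{Warren,PR}. If $m\ge\nu$, then $m$ real polynomials of degree at most $\Delta$ in $\nu$ variables take at most $(C\Delta m/\nu)^\nu$ sign vectors in $\{-,0,+\}^m$, where $C$ is absolute.

Let $\theta=(C_2\eps/N)^{1/k}$. The constants $C_1$ and $C_2$ are chosen below, in that order. Since $\eps\ge1/N$ and $k>2$, we have $8/N\le\theta\le1/4$ for $N\ge N_0$. Place $T=\lfloor1/(2\theta)\rfloor^n$ disjoint open cubes of side $2\theta$ in $[-1/2,1/2]^n$. Let $\chi_j$ be a rescaled smooth bump, supported in the $j$th cube and equal to $1$ on the concentric cube of side $\theta$. Put $m=N^dT$. For each of the $2^m$ arrays of signs $\sigma=(\sigma_{x,j})$, define
\[
\Psi_\sigma\big(x,\rho(u,1)\big)=\frac{C_1\eps\rho}{N}\sum_j\sigma_{x,j}\,\chi_j(u),\qquad\rho>0 .
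\]
Extend it by zero to all other $\xi$, and make it constant in $x$ on each grid cell. Its $C^k$ norm is $O(C_1\eps N^{-1}\theta^{-k})=O(C_1/C_2)$. So $x\cdot\xi+\Psi_\sigma\in\cP_0$ once $C_2$ is large.

Let $\Omega_j$ be the set of frequencies with $N/4\le\rho<N/2$ and $\chi_j(u)=1$. Then $|\Omega_j|\ge c_1N^d/T$, where $c_1$ depends only on $d$. Take $C_1^2=10/c_1$ and $\eps_0\le1/(2C_1)$. For $\xi\in\Omega_j$,
\[
\sigma_{x,j}\operatorname{Im}\big(K(x,\xi)\,e(-x\cdot\xi)\big)=\sin(2\pi C_1\eps\rho/N)\ge C_1\eps .
\]
Given an algorithm, form the numbers
\[
P_{x,j}=\sum_{\xi\in\Omega_j}\operatorname{Im}\big(\tK(x,\xi)\,e(-x\cdot\xi)\big).
\]
If $\sigma_{x,j}P_{x,j}\le0$, then by Cauchy--Schwarz the squared error on $\{x\}\times\Omega_j$ is at least $|\Omega_j|C_1^2\eps^2\ge10\eps^2N^d/T$. If the rms error is at most $\eps$, this happens for at most $m/10$ pairs $(x,j)$. Hence one sign vector of $(P_{x,j})$ can serve at most $\sum_{i\le m/10}\binom mi\le2^{m/2}$ arrays $\sigma$.

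Suppose that every $\sigma$ has an algorithm of size at most $G$, where $N^d\le G\le m/4$. After padding to size $G$, there are at most $(2G)^{3G}$ choices of wiring and outputs. For each choice, the $P_{x,j}$ are polynomials of degree at most $G$ in the $4G$ real and imaginary parts of the coefficients. Warren's theorem gives
\[
2^{m/2}\le(2G)^{3G}(Cm)^{4G}.
\]
This fails for $G=\lfloor cm/\log N\rfloor$ with $c$ small, a value that lies in the allowed range when $N\ge N_0$. Since $m\asymp N^d(N/\eps)^{\tau(0)}$, the proof is complete. \qed

\subsection{Stable algorithms: a general bound}

The next lemma applies to any matrix whose entries have modulus one.

\begin{lemma}\label{lem:cut}
Let $K$ be an $X'\times\Omega'$ matrix with entries of modulus one. Let $\Gamma\ge1$ and $\delta=1/(8\Gamma)$, and let $1\le\Lambda\le|\Omega'|/4$ be an integer. Suppose that for every $\Lambda$-flat $z$,
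\begin{equation}\label{eq:few}
\#\Big\{x\in X':\ \Big|\sum_\xi K(x,\xi)z(\xi)\Big|>\delta\Lambda\Big\}\le Q .
\end{equation}
If a linear algorithm has sensitivity at most $\Gamma$, and the average of $|K-\tK|$ is at most $1/4$, then its size obeys
\[
G\ge\frac{|X'|\,|\Omega'|}{24\,\Gamma Q\Lambda}.
\]
\end{lemma}

\begin{proof}
For $v\in\C^{\Omega'}$, let $v^\flat$ be $v$ with $\Lambda$ entries of largest modulus set to zero. Then $\|v^\flat\|_\infty\le\|v\|_1/\Lambda$, and $v^\flat=0$ when $v$ is an input. Define the defect of step $h$ by
\[
z_h=v_h^\flat-w_{h1}v_{h_1}^\flat-w_{h2}v_{h_2}^\flat .
\]
The vectors $v_h^\flat$ obey the recursion of the algorithm with zero inputs and with $z_h$ added at step $h$. By linearity, row $x$ of $\tK$ satisfies
\begin{equation}\label{eq:duhamel}
\tK_x^\flat=\sum_hb_h(x)\,z_h .
\end{equation}

The defect vanishes at every $\xi$ that was deleted from none of the three vectors. So it has at most $3\Lambda$ nonzero entries. Since $|v_h|\le m_h$, we also have
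\[
|z_h(\xi)|\le2m_h(\xi),\qquad\|z_h\|_\infty\le2\|m_h\|_1/\Lambda .
\]
Thus $\overline{z_h}$ is $2\|m_h\|_1/\Lambda$ times a $\Lambda$-flat vector. By \eqref{eq:few},
\[
|\langle z_h,K_x\rangle|\le2\delta\|m_h\|_1
\]
for all but $Q$ rows $x$. For an exceptional row we use the sensitivity bound instead:
\[
|b_h(x)|\,|\langle z_h,K_x\rangle|\le\sum_{\xi:\,z_h(\xi)\ne0}2|b_h(x)|\,m_h(\xi)\le6\Gamma\Lambda .
\]
Summing \eqref{eq:sens} over $\xi$ gives $\sum_h|b_h(x)|\,\|m_h\|_1\le\Gamma|\Omega'|$ for each $x$. Hence \eqref{eq:duhamel} yields
\[
\sum_x|\langle\tK_x^\flat,K_x\rangle|\le2\delta\Gamma|X'||\Omega'|+6\Gamma\Lambda QG=\tfrac14|X'||\Omega'|+6\Gamma\Lambda QG .
\]
On the other hand, $\operatorname{Re}(\tK\overline K)\ge1-|K-\tK|$ at each of the $|\Omega'|-\Lambda$ surviving entries of a row. The left side is therefore at least
\[
|X'|(|\Omega'|-\Lambda)-\tfrac14|X'||\Omega'|\ge\tfrac12|X'||\Omega'| .
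\]
Comparing the two bounds proves the lemma.
\end{proof}

\subsection{A random H\"older phase: proof of Theorem \ref{thm:lower}}\label{sec:random}

The classes $\cP_s$ shrink as $s$ grows, and $\tau$ is constant on $[0,2/(d+1)]$. We may therefore assume that $s\ge2/(d+1)$, so that $d+\kappa=d/s$. Let $\gamma$ be as in Section \ref{sec:large}.

\emph{The phase.} To each half-open dyadic cube $D\subset[0,1)^d$ of side $2^{-j}$, $0\le j\le J$, attach an independent vector $\omega_D$, uniform on $[0,1]^{d+q}$. Let $D_j(x)$ be the cube of side $2^{-j}$ containing $x$. Let $X'$ be the set of $x\in X$ for which the fractional part of $2^jx_i$ is at most $1-1/(2dJ)$, for all $1\le j\le J$ and $1\le i\le d$. Each of these conditions removes at most a fraction $1/(2dJ)$ of $X$, so $|X'|\ge N^d/2$. For $x\in X'$, set
\[
p(x)=(x,0)+p_1(x),\qquad p_1(x)=a\sum_{j=0}^J2^{-js}\omega_{D_j(x)},\qquad a=\frac{c_2}J .
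\]
For small $c_2$ we have $p_1(x)\in[0,1]^{d+q}$.

Let $x\ne x'$ lie in $X'$, and let $j$ be the first index with $D_j(x)\ne D_j(x')$. The definition of $X'$ gives $|x-x'|_\infty\ge2^{-j}/(2dJ)$. Hence
\[
|p_1(x)-p_1(x')|\lesssim a2^{-js}\lesssim c_2|x-x'|_\infty^s .
\]
Extend each coordinate of $p_1$ to $[0,1]^d$ with the same H\"older constant. The extension is $O(c_2)$ everywhere. So, for small $c_2$, the phase $\Phi=p\cdot\gamma=x\cdot\xi+p_1\cdot\gamma$ lies in $\cP_s$ for every outcome.

\emph{The parameters.} At the cost of a constant factor, we may take $\Gamma$ to be a power of two. Put $\delta=1/(8\Gamma)$ and $\Lambda=\lceil\delta^{-2}N^{d-\tau}\rceil$.

If $\Lambda>|\Omega'|/4$, then $\Gamma^2\gtrsim N^\tau$, and \eqref{eq:lower} follows from $G\gtrsim N^d$. The latter holds because some row of $\tK$ has at least $N^d/2$ nonzero entries. This leaves $O(\log N)$ values of $\Gamma$, and for all of them $\Lambda\le|\Omega'|/4$ and $\delta\ge N^{-d}$.

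\emph{One flat vector.} Fix a $\Lambda$-flat $z$, and let $Z=\#\{x\in X':p(x)\in S_z\}$. Let $D$ have side $2^{-j}$, and let $x\in X'\cap D$. Given all the random vectors except $\omega_D$, the point $p(x)$ is uniform in a cube of side $a2^{-js}$. By Lemma \ref{lem:dens}, the conditional probability that $p(x)\in S_z$ is at most
\begin{equation}\label{eq:cond}
CN^{-d}(a2^{-js})^{-d/s}=\frac{E}{|X\cap D|},\qquad E=Ca^{-d/s}\ge1 .
\end{equation}

We now bound the moments of $Z$. Taking $j=0$ gives $\E Z\le E$. For $m\ge2$, fix $x_1,\dots,x_{m-1}\in X'$, and let $\mathcal A$ be the event that all the $p(x_i)$ lie in $S_z$. Every other point of $X'$ lies in a maximal dyadic cube, of side at least $1/N$, that contains none of the $x_i$. The parent of such a cube contains some $x_i$, so there are at most $2^dJ(m-1)$ of these cubes. For each such cube $D$, the event $\mathcal A$ does not involve $\omega_D$. Thus \eqref{eq:cond} gives
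\[
\sum_{x\in X'}\mathbb P\big(\mathcal A\text{ and }p(x)\in S_z\big)\le(m-1)(1+2^dJE)\,\mathbb P(\mathcal A),
\]
where the term $1$ accounts for $x\in\{x_1,\dots,x_{m-1}\}$. Sum over $x_1,\dots,x_{m-1}$ and use induction. With $E_1=2^{d+1}JE\lesssim\log^CN$, we obtain
\[
\E Z^m\le m!\,E_1^m,\qquad\text{hence}\qquad\E\exp\big(Z/(2E_1)\big)\le2 .
\]

\emph{All flat vectors.} Put $Q=CE_1\delta^{-2}\log^2N$. By Markov's inequality and a union bound, with probability at least $1-1/N$ we have $Z\le Q$ for all the remaining values of $\Gamma$ and all members of the corresponding families $\cZ$ of Lemma \ref{lem:net}. Fix such an outcome.

For $x\in X'$ we have $\sum_{\xi\in\Omega'}K(x,\xi)z(\xi)=F_z(p(x))$. If $z$ is $\Lambda$-flat and $|F_z(p(x))|>\delta\Lambda$, then $p(x)\in S_{z'}$, where $z'\in\cZ$ is the approximant of $z$. So \eqref{eq:few} holds.

\emph{Conclusion.} Given an algorithm for $K$, set the inputs outside $\Omega'$ to zero and discard the outputs outside $X'$. Neither the size nor the sensitivity increases. The block $X'\times\Omega'$ contains a fixed fraction of all entries, so the average error on it is at most $1/4$ if $\eps_0$ is small. Lemma \ref{lem:cut} now gives
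\[
G\gtrsim\frac{N^{2d}}{\Gamma\cdot\Gamma^2\log^CN\cdot\Gamma^2N^{d-\tau}},
\]
which is \eqref{eq:lower}. \qed

\section{Discussion}\label{sec:disc}

\subsection{About the stability hypothesis}

The hypothesis in Theorem \ref{thm:lower} is a real restriction. Sensitivity is measured entry by entry, with $\hat f$ as the input. An algorithm that alternates between full FFTs and their inverses, or that uses fast matrix multiplication, can be accurate in norm and still have polynomially large sensitivity. Once $\Gamma\ge N^{\tau/5}$, the bound \eqref{eq:lower} says nothing. We do not know whether such an algorithm can beat the exponent $7/3$ for the phases \eqref{eq:circle}. By Theorem \ref{thm:meas}(b), no linear algorithm can beat it on all of $\cP_0$.

\subsection{Accuracy and logarithmic factors}

The lower bounds concern the worst case, and the hard phases depend on $N$. The dependence on $\eps$ is sharp in Theorem \ref{thm:meas}, but we make no such claim for Theorem \ref{thm:upper}. We have not optimized the logarithmic factors, and we report no numerical experiments. In the plane the gain over \cite{CDY07} is $N^{1/6}$, so those factors will matter on grids of practical size.

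\appendix
\section{Circles with Random Radii}

The last example of \cite{CDY07} uses the phase $x\cdot\xi+r(x)|\xi|$, whose circles are centered at the grid points. Roughness of the radius alone is enough to force the exponent $7/3$ on stable algorithms.

\begin{corollary}
Let $d=2$ and $\Phi(x,\xi)=x\cdot\xi+r(x)|\xi|$, where the $r(x)$, $x\in X$, are independent and uniform on $[0,1]$. With probability at least $1-1/N$, for all $\Gamma\ge1$, every linear algorithm with rms error at most $\eps_0$ and sensitivity at most $\Gamma$ has size at least $cN^{7/3}/(\Gamma^5\log^2N)$.
\end{corollary}

\begin{proof}
Follow Section \ref{sec:random} with $X'=X$, $p(x)=(x,r(x))$, $\gamma=(\xi,|\xi|)$ and $\tau=1/3$. Only the estimate on $Z$ changes. The set $X$ is contained in the grid of mesh $1/(4N)$, and the rectangle rule on that grid integrates $|F_z(\cdot,r)|^6$ exactly. By Lemma \ref{lem:restr},
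\[
\E Z\le\Big(\frac2{\delta\Lambda}\Big)^6\sum_{x\in X}\int_0^1|F_z(x,r)|^6\,dr
\lesssim\frac{N^2\cdot N^3\Lambda^3}{(\delta\Lambda)^6}\le1,
\]
since $\delta^2\Lambda\ge N^{5/3}$. As $Z$ is a sum of independent indicators, $\E\exp Z\le\exp(2\E Z)=O(1)$. The union bound then gives \eqref{eq:few} with $Q=C\delta^{-2}\log^2N$, and Lemma \ref{lem:cut} finishes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CD} E.~Cand\`es and L.~Demanet, The curvelet representation of wave propagators is optimally sparse, \emph{Comm. Pure Appl. Math.} 58 (2005).
\bibitem{CDY07} E.~Cand\`es, L.~Demanet and L.~Ying, Fast computation of Fourier integral operators, \emph{SIAM J. Sci. Comput.} 29 (2007); arXiv:math/0610051.
\bibitem{CDY09} E.~Cand\`es, L.~Demanet and L.~Ying, A fast butterfly algorithm for the computation of Fourier integral operators, \emph{Multiscale Model. Simul.} 7 (2009); arXiv:0809.0719.
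\bibitem{Chazelle} B.~Chazelle, Lower bounds for off-line range searching, \emph{Discrete Comput. Geom.} 17 (1997).
\bibitem{Christ} M.~Christ, On the restriction of the Fourier transform to curves: endpoint results and the degenerate case, \emph{Trans. Amer. Math. Soc.} 287 (1985).
\bibitem{DR} A.~Dutt and V.~Rokhlin, Fast Fourier transforms for nonequispaced data, \emph{SIAM J. Sci. Comput.} 14 (1993).
\bibitem{JS} S.~Jukna and I.~Sergeev, Complexity of linear Boolean operators, \emph{Found. Trends Theor. Comput. Sci.} 9 (2013).
\bibitem{LYY} Y.~Li, H.~Yang and L.~Ying, A multiscale butterfly algorithm for multidimensional Fourier integral operators, arXiv:1411.7418.
\bibitem{MB} E.~Michielssen and A.~Boag, A multilevel matrix decomposition algorithm for analyzing scattering from large structures, \emph{IEEE Trans. Antennas Propag.} 44 (1996).
\bibitem{Miller} W.~Miller, Computational complexity and numerical stability, \emph{SIAM J. Comput.} 4 (1975).
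\bibitem{Morg} J.~Morgenstern, Note on a lower bound of the linear complexity of the fast Fourier transform, \emph{J. ACM} 20 (1973).
\bibitem{Muir} R.~Muirhead, \emph{Aspects of Multivariate Statistical Theory}, Wiley, 1982.
\bibitem{PR} R.~Pollack and M.-F.~Roy, On the number of cells defined by a set of polynomials, \emph{C. R. Acad. Sci. Paris} 316 (1993).
\bibitem{RV} M.~Rudelson and R.~Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, \emph{Comm. Pure Appl. Math.} 61 (2008).
\bibitem{Str} R.~Strichartz, Restrictions of Fourier transforms to quadratic surfaces and decay of solutions of wave equations, \emph{Duke Math. J.} 44 (1977).
\bibitem{UHS} L.~Ulander, H.~Hellsten and G.~Stenstr\"om, Synthetic-aperture radar processing using fast factorized back-projection, \emph{IEEE Trans. Aerosp. Electron. Syst.} 39 (2003).
\bibitem{Warren} H.~Warren, Lower bounds for approximation by nonlinear manifolds, \emph{Trans. Amer. Math. Soc.} 133 (1968).
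\bibitem{Yang} H.~Yang, A unified framework for oscillatory integral transform: when to use NUFFT or butterfly factorization?, arXiv:1803.04128.
\bibitem{Ying} L.~Ying, Sparse Fourier transform via butterfly algorithm, arXiv:0801.1524.
\end{thebibliography}

\end{document}
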